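# Maximum Flows with $O(\sqrt n\log n)$ Update Steps per Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary blocking flow algorithm of Goldberg and Rao, one parameter sets both the amount of flow sent in a step and the residual capacity at which an arc gets length zero. We ask whether these roles can be separated. We show that a step can send $m/n$ times the threshold while the volume bound grows by only a logarithmic factor. This gives a randomized blocking flow algorithm with expected running time $O(m\sqrt n\log^6 m\,\log(mU))$ on directed networks with $n$ vertices, $m$ arcs, and integral capacities at most $U$. For unit capacities we give an augmenting path algorithm with expected running time $O((m+n\sqrt m)\log^4 m)$. At intermediate densities, both bounds improve on earlier blocking flow and augmenting path algorithms by polynomial factors. Algorithms derived from interior point methods remain faster.

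**Key Words and Phrases:** Blocking flows, maximum flows, random sampling

## 1. Introduction

The oldest approach to the maximum flow problem is to push flow along paths of the residual graph. The blocking flow method of Dinitz [1970] organizes these paths by distance. Let $\Lambda=\min(n^{2/3},m^{1/2})$. Karzanov [1973] and Even and Tarjan [1975] showed that $O(\Lambda)$ blocking flows suffice for unit capacity networks without parallel arcs. Goldberg and Rao [1998] extended this to integral capacities. A phase of their algorithm halves an upper bound on the residual flow value in $O(\Lambda)$ update steps.

Their algorithm has a parameter $\Delta$ with two roles. Arcs with residual capacity above a small multiple of $\Delta$ get length zero, so the arcs of length one have total capacity, or *volume*, $O(m\Delta)$. In addition, a step sends at most $\Delta$ units of flow. The first role calls for a small $\Delta$ and the second for a large one. The bound $m^{1/2}$ is the compromise.

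We ask whether a step can send much more flow than the threshold. Suppose that it sends $k\Delta$ units, where $k=\lceil m/n\rceil$. It then creates reverse arcs whose capacity is far above the threshold, and a single step may add on the order of $m\Delta$ to the volume. Our main observation is that these additions do not accumulate: after any number of steps the volume is $O(m\Delta\log n)$. A phase therefore needs only $O(\sqrt n\log n)$ steps. We also show how to perform each of these larger steps in nearly linear expected time.

Table I lists bounds for algorithms that work with paths or blocking flows in the residual graph.

**Table I.** Bounds for directed networks without parallel arcs, omitting logarithmic factors in $n$ and $U$.

| Reference | Capacities | Bound |
|---|---|---|
| Karzanov [1973]; Even and Tarjan [1975] | unit | $\Lambda m$ |
| Goldberg and Rao [1998] | integral | $\Lambda m$ |
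| Bernstein et al. [2024] | integral | $n^{2+o(1)}$, randomized |
| Bernstein et al. [2025] | integral | $n^2$, randomized |
| Li [2026] | unit | $mn^{1/2+o(1)}$, randomized |
| Theorem 6.3 | integral | $m\sqrt n$, randomized |
| Theorem 7.3 | unit | $n\sqrt m$, randomized |

For integral capacities we improve on the earlier entries by a polynomial factor when $n^{1+\epsilon}\le m\le n^{3/2-\epsilon}$. For unit capacities we do so when $n^{1+\epsilon}\le m\le n^{2-\epsilon}$. The unit capacity bound uses a second observation about volume: a labeling need not be checked on every arc, because random checks keep the volume small. This bound also applies to bipartite matching, where it may be compared with the $m\sqrt n$ bound of Hopcroft and Karp [1973] and the $n^{2+o(1)}$ bound of Chuzhoy and Khanna [2024].

We do not improve the best time bound for the problem itself. Interior point methods reached about $m\sqrt n$ [Lee and Sidford 2014] and then $m^{1+o(1)}$ [Chen et al. 2022], and a recent preprint [arXiv:2612.21496] gives nearly linear expected time. Li and Wice [2026] obtain $m^{1+o(1)}$ time without an outer interior point loop. Like Li [2026], they rely on the dynamic data structure of van den Brand et al. [2024]. Our algorithms use only balanced trees and the dynamic trees of Sleator and Tarjan [1983].

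Our subroutines build on earlier work. Karger and Levine [2015] used sampling to find augmenting paths in undirected networks in amortized time nearly linear in $n$. Li [2026] extended this to directed networks, up to an $n^{o(1)}$ factor. He derives arc weights from vertex potentials and shifts the potentials across cuts, and Section 5.2 adapts that idea. Li, Li, and Zhang [2026] use a stochastic form of this shifting for matchings, and Sections 5.2 and 5.4 are in the same spirit. Our cut sampler combines the sample-or-scan rule of Henzinger and King [1999] with the rebuilding scheme of Bentley and Saxe [1980], as used for dynamic expander decompositions [Bernstein et al. 2022].

Section 2 gives definitions. Section 3 proves the volume bound, and Section 4 describes the algorithm. Section 5 supplies the subroutines, and Section 6 derives the running time. Section 7 treats unit capacities, and Section 8 lists open problems.

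## 2. Background

A network is a directed graph with a source $s$, a sink $t$, and integral capacities in $[1,U]$. Parallel arcs are allowed and loops are not. We assume that $m\ge2$ and that the underlying undirected graph is connected. Throughout, $k=\lceil m/n\rceil$, so $m\le kn\le2m$. Logarithms are binary.

Every input arc $a$ has its own reverse arc $a^R$ of capacity zero, and the word *arc* covers both kinds. We write $u_f(a)$ for the residual capacity with respect to a flow $f$, and call $a$ *residual* if $u_f(a)>0$. A *residual flow* is an $s$-$t$ flow $g$ with $0\le g\le u_f$. Augmenting by $g$ changes the residual capacity of $a$ to $u_f(a)-g(a)+g(a^R)$. The largest value of a residual flow is denoted by $r(f)$. All flows are integral.

An arc *crosses* a vertex set $S$ if exactly one of its ends is in $S$. It then either *leaves* or *enters* $S$. A *component* is a strongly connected component.

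We work on a random access machine that can choose uniformly random integers. Our maximum flow algorithms always return a correct answer.

## 3. Labelings and Volume

A *labeling* is a nonnegative integral function $d$ on the vertices with $d(t)=0$. The *drop* of an arc $(v,w)$ is $d(v)-d(w)$. Define
$$\mathrm{Vol}=\sum_{a=(v,w)}u_f(a)\max(0,\,d(v)-d(w)).$$
The following is a form of Lemma 3.1 of Goldberg and Rao [1998].

**LEMMA 3.1.** *For every flow and labeling, $r(f)\,d(s)\le \mathrm{Vol}$.*

**PROOF.** Take a residual flow $g$ of value $r(f)$. By conservation, the sum over all arcs of $g(a)$ times the drop of $a$ equals $r(f)d(s)$. This sum is at most Vol. □

An arc is *level* if its drop is zero and *down* if its drop is one. An *update step* with parameters $\Delta$ and $T$ starts from $f$ and $d$ and has two parts. The second part may be omitted.

1. Augment by a residual flow $g$ that uses only level and down arcs, and whose inflow and outflow at each vertex are at most $T$.
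2. Increase $d$ by one on a set $S$ that contains $s$ but not $t$. Every down arc leaving $S$ must satisfy $u_f(a)-g(a)=0$, and every level arc leaving $S$ must satisfy $u_f(a)-g(a)<2\Delta$.

In part 2, $f$ is the flow before the step. Thus the conditions ignore the capacity that $g$ creates on reverse arcs.

**THEOREM 3.2.** *Start with any flow and with $d=0$. After any sequence of update steps with parameters $\Delta$ and $T$,*
$$\mathrm{Vol}\le 2m\Delta+Tn\log n .$$

**PROOF.** Every residual arc has drop at most one at all times. Indeed, an augmentation adds capacity only to arcs of drop at most zero, and no residual down arc leaves a set when that set is raised. So Vol is the total residual capacity of the down arcs, of which there are at most $m$.

Let $g_i$ be the flow of step $i$, and let $S_i$ be the set it raises, if any. Consider a residual down arc $a$ at the end of the sequence. Let $i=i(a)$ be the last step in which $a$ crossed the raised set. Since then $a$ has had drop one, so its residual capacity has not increased.

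If $a$ entered $S_i$, then it had drop two just before the raise and was not residual, a contradiction. So $a$ left $S_i$ as a level arc. Its final residual capacity is therefore less than $2\Delta+g_i(a^R)$.

For a nonempty vertex set $X$, let $e(X)$ be the sum of $g_{i(a)}(a^R)$ over the final residual down arcs with both ends in $X$. It suffices to show that $e(X)\le T|X|\log|X|$. We use induction on $|X|$.

If no raised set splits $X$, then $e(X)=0$. Otherwise, let $i$ be the last step whose set splits $X$, and let $X_1$ and $X_2$ be the parts, with $|X_1|\le|X_2|$. Every counted arc between the parts has $i(a)=i$ and leaves $S_i$. So the reverses of these arcs either all enter $X_1$ or all leave it, and $g_i$ puts at most $T|X_1|$ units on them. Hence
$$e(X)\le T|X_1|(\log|X|-1)+T|X_2|\log|X|+T|X_1|=T|X|\log|X|. \qquad\square$$

## 4. The Algorithm

The algorithm maintains a number $F\ge r(f)$, initially $mU$. While $F>k\sqrt n$, it runs a *phase*. A phase sets
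$$d=0,\qquad \Delta=\left\lceil \frac{F}{k\sqrt n}\right\rceil,\qquad T=3k\Delta,$$
performs update steps until $d(s)\ge20\sqrt n\log n$, and then halves $F$. After the last phase, the remaining flow is found as described in Section 5.4.

An update step builds its flow $g$ in at most $k$ *rounds*. It starts with $g=0$ and maintains $c=u_f-g$. Reverse arcs receive no credit during the step, so $c$ only decreases. Let $H$ be the graph of level arcs with $c(a)\ge2\Delta$. A round proceeds as follows.

1. Find the components of $H$. For each, find a root, a spanning in-tree to the root, and a spanning out-tree from the root.
2. Contract the components. The down arcs and the arcs of $H$ between components form an acyclic network with capacities $c$. In it, find a flow of value $\Delta$ or a blocking flow of smaller value. If $s$ and $t$ lie in one component, skip this computation and take the value to be $\Delta$.
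3. Route the flow through each component as Goldberg and Rao do: send what arrives, or originates at $s$, to the root along the in-tree, and distribute it along the out-tree. Add the result to $g$.
4. If the value was less than $\Delta$, end the step, raising the set $S$ of vertices reachable from $s$ by arcs of $H$ and by down arcs with $c>0$. Otherwise, delete from $H$ the arcs with $c<2\Delta$.

If all $k$ rounds have value $\Delta$, the step ends without raising a set.

**LEMMA 4.1.** *This procedure is an update step with parameters $\Delta$ and $3k\Delta$. It either augments by a flow of value $k\Delta$ or increases $d(s)$.*

**PROOF.** The contracted network is acyclic, so at most $\Delta$ units pass through any component in a round. Each tree carries at most $\Delta$, and an arc in both trees carries at most $2\Delta\le c(a)$. Thus $g$ remains a residual flow.

In one round, a vertex receives at most $\Delta$ from other components, at most $\Delta$ in the in-tree, and at most $\Delta$ in the out-tree. The same bounds hold for what it sends. This gives $T=3k\Delta$.

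Suppose that a round has value less than $\Delta$. Its flow is blocking in the contracted network and saturates no arc of $H$ in that network, so $t\notin S$. A down arc leaving $S$ has $c=0$. A level arc leaving $S$ is not in $H$, so it has $c<2\Delta$. □

## 5. Subroutines

A round cannot afford to read the whole network. We show how to perform the $k$ rounds of a step in nearly linear total time. Let $M$ be the least power of two that is at least $2m^2$.

### 5.1. Sampling from a cut

A *sampler* stores a vertex set $S$ and a set of at most $2m$ arcs, both initially empty. Each stored arc has a length $\ell(a)$, which is a power of two in $[1,M]$. An *update* inserts or deletes an arc, changes a length, or moves a vertex into or out of $S$.

The sampler maintains a number $Z\ge0$, which is positive whenever a stored arc crosses $S$. If $Z>0$, we may request a *trial*. Conditioned on the entire past, a trial returns each stored crossing arc $a$ with probability
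$$p(a)=\frac1{Z\,\ell(a)},$$
and otherwise returns nothing. A successful trial is a *draw*.

**LEMMA 5.1.** *A sampler can be implemented so that any adaptive sequence of operations takes expected time $O((n+N)\log^3m)$, where $N$ is the expected number of updates and draws. The bound includes the unsuccessful trials.*

**PROOF.** Let $K=\lceil\log 2m\rceil+1$ and $\phi=1/(8K^2)$. The arcs of each length are kept in buckets $B_0,\dots,B_{K-1}$, and each bucket is partitioned into vertex-disjoint *clusters*.

To insert an arc, find the least $i$ such that the new arc and $B_0,\dots,B_i$ together contain at most $2^i$ arcs. Rebuild $B_i$ as a single cluster of all these arcs. A deletion simply removes the arc. A length change is a deletion followed by an insertion.

Each arc has two ends. The ends in a cluster $X$ fall into two classes, those at vertices of $S$ and the rest. Call the smaller class the *minor side*, breaking ties arbitrarily, and let $b(X)$ be its size. Set $Z=\sum_X b(X)/\ell(X)$, where $\ell(X)$ is the common length of the arcs of $X$.

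A trial chooses $X$ with probability $b(X)/(Z\ell(X))$ and then a uniform end on its minor side. It returns the arc of that end if the arc crosses $S$. A crossing arc has exactly one end on the minor side, so the probabilities are as required.

Call $X$ *sparse* if fewer than $\phi\, b(X)$ of its arcs cross $S$. After a failed trial in $X$, we scan the minor side with probability $1/b(X)$. If the scan shows that $X$ is sparse, we *split* it. The arcs with both ends on the minor side become a new cluster in the same bucket, and the crossing arcs are removed and inserted again.

Let $I$ count the requested insertions, and let $I'$ count all insertions. In every rebuild, more than half of the arcs are new or come from lower buckets. So the rebuilds have total size at most $2KI'$.

In a split, each end on the minor side is removed or moves to a cluster at most half as large. This happens to an end at most $K$ times between rebuilds. Hence the sum of $b(X)$ over all splits is at most $4K^2I'$. The splits therefore cause at most $4\phi K^2I'=I'/2$ insertions. It follows that $I'\le2I$ and that the sum is at most $8K^2I$.

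A trial that chooses a cluster that is not sparse succeeds with probability at least $\phi$. A trial that chooses a sparse cluster fails with probability at least $1/2$, so it contributes at least $1/2$ in expectation to the sum of $b(X)$ over splits. Thus the expected number of trials is $O(K^2N)$. The expected number of ends scanned per trial is at most one.

For each cluster, keep its ends grouped by vertex. Keep these groups in two balanced trees, one for each side, weighted by group size. Keep the clusters in a balanced tree with the integral weights $b(X)M/\ell(X)$. Choosing, scanning, adding, or removing an end then takes $O(K)$ time. A vertex belongs to $O(K^2)$ clusters, so moving it takes $O(K^3)$ time. The bound follows. □

### 5.2. Maintaining the components

During an update step, $H$ only loses arcs, and its components are requested at most $k$ times. The deletions depend on the trees returned earlier, so the method must tolerate adaptive deletions.

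Each arc of $H$ is *active* or *retired*, and the active arcs are kept in a sampler. Each vertex has a potential $y(v)$. The *rise* of $a=(v,w)$ is $\rho(a)=y(w)-y(v)$. At the start of the update step, all arcs of $H$ are active with length one, and $y=0$. This state is kept from one request to the next. Let $q\ge4$ be a sufficiently large multiple of $\log m$.

A *forward search* from a root $x$ starts with $S=\{x\}$. It calls the arcs leaving $S$ *useful* and the arcs entering $S$ *opposed*. While $Z>0$, it does the following.

1. Let $\eta$ be the largest power of two that is at most $1/(qZ)$. Increase $y$ by $\eta$ on $S$, and make a trial.
2. If a useful arc is drawn, set its length to one, add its other end to $S$, and record it as a tree arc.
3. If an opposed arc $a$ is drawn, retire it if $\rho(a)>M$. Otherwise, set $\ell(a)$ to the largest power of two that is at most $\max(1,\rho(a))$.

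The increase of $y$ takes constant time if we store a common offset for $S$. A *backward search* is symmetric: the entering arcs are useful, and $y$ is decreased on $S$. In both searches, the rise of a useful arc decreases and the rise of an opposed arc increases.

To answer a request we use the method of Fleischer et al. [2000]. Mark all vertices unassigned. Choose a uniformly random unassigned root, and run a forward search and then a backward search from it. Assign the vertices found by the backward search to one component, and repeat.

**LEMMA 5.2.** *With probability at least $1/2$, up to $k$ requests, interleaved with adaptive deletions, are all answered correctly in $O(m\log^5m)$ total time. Each answer includes the in-trees and out-trees, and after it the retired arcs of $H$ are exactly those between components.*

**PROOF.** By the choice of $\eta$, every active crossing arc satisfies
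$$\frac{q\eta}{\ell(a)}\le p(a)\le\frac{2q\eta}{\ell(a)}.\tag{1}$$
In particular, $\eta\le\ell(a)/4$.

The draws of an arc divide its active life into *periods*, in each of which its length is fixed. A period is *calibrated* unless it begins with a useful draw. The *exposure* of the arc is the sum of $\eta$ over the trials of the current period in which it crosses $S$. A *lapse* occurs when a trial leaves an arc undrawn with exposure above $\ell(a)/4$.

We analyze the run up to the first lapse. In this part of the run, $\rho(a)$ stays within $\ell(a)/2$ of its value at the start of the period. Therefore $\rho(a)>0$ whenever $\ell(a)>1$, and
$$\max(1,\rho(a))\ge\ell(a)/2\ \text{ always},\qquad \max(1,\rho(a))\le3\ell(a)\ \text{ in calibrated periods}.\tag{2}$$

*Correctness.* There are at most $2kn\le4m$ searches. Within a search, an arc is useful during at most one period. So the search either leaves its rise positive or decreases it by at most $1/2$. Hence every active arc has $\rho\ge-2m$.

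Rises sum to zero around a cycle, so an arc on an active cycle has $\rho\le2m(n-1)\le M$. Thus no arc on a cycle is retired, and the active arcs define the same components as $H$.

A forward search retires only arcs that enter $S$. It therefore finds all vertices reachable from $x$ by active arcs, and it ends with no active arc crossing $S$. The backward search then finds the component of $x$ and leaves no active arc crossing it. The two search trees, restricted to this component, are the required trees.

*Useful draws.* Fix a request and a vertex $v$. Let $Y$ be the set of vertices that reach $v$ by active arcs, taken to be empty once $v$ is assigned. The searches from a root visit $v$ only if the root is in $Y$, and in that case the root is uniform in $Y$.

After these searches, $Y$ retains only vertices that were reachable from the root but could not reach it. Of any two vertices, at most one has this relation to the other. So the expected size of $Y$ is at least halved. It follows that $v$ is visited $O(\log n)$ times in expectation. The total number $N_u$ of useful draws satisfies
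$$\mathbf E N_u=O(kn\log n)=O(m\log m).$$

*Opposed draws.* At most $N_u$ opposed draws end periods that are not calibrated. Let $N_c$ count the other opposed draws.

An arc has $\rho\le3M/2$ throughout a calibrated period. It has at most $4m$ other periods, each of which adds at most $1/2$ to $\rho$. So $\rho\le3M$ as long as the arc is active.

Let $\psi(z)=z-1$ for $z\le1$ and $\psi(z)=\ln z$ for $z\ge1$, so that $\psi'(z)=1/\max(1,z)$. Over the active life of an arc, $\psi(\rho(a))$ has a net increase of at most $1+\ln3M$. By (1) and (2), one trial affects this quantity as follows.

- For a useful arc, it decreases by at most $2\eta/\ell(a)\le2p(a)/q$.
- For an opposed arc in a calibrated period, it increases by at least $\eta/(3\ell(a))\ge p(a)/(6q)$.
- For any other active arc, it does not decrease.

Sum over the arcs and over any bounded number of trials, take expectations, and let the bound tend to infinity. This gives
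$$\frac{\mathbf E N_c}{6q}-\frac{2\,\mathbf E N_u}{q}\le2m(1+\ln3M).$$
So the expected number of draws is $O(qm\log m)=O(m\log^2m)$.

*Lapses.* Fix a period, and consider the quantity that equals $\exp(q\cdot\text{exposure}/\ell(a))$ until the arc is drawn and equals zero afterwards. By (1), it is a nonnegative supermartingale that starts at one. So the period causes a lapse with probability at most $e^{-q/4}$.

The expected number of periods begun before the first lapse is $O(qm\log m)$. For our choice of $q$, a lapse therefore has probability at most $1/4$. By Lemma 5.1, the expected time until the first lapse or the end of the run is $O(m\log^5m)$. Markov's inequality completes the proof. □

### 5.3. Flows in the contracted network

**LEMMA 5.3.** *Given correct answers as in Lemma 5.2, the remaining work of an update step takes $O(m\log n)$ time.*

**PROOF.** Each vertex keeps a list of outgoing arcs, initially its residual down arcs. An arc joins the list of its tail when it is retired. It is discarded if it is deleted from $H$. A contracted node reads the lists of its vertices in turn.

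In each round we run the blocking flow algorithm of Sleator and Tarjan [1983] on these lists, starting with an empty forest of dynamic trees. Let $z$ be the root of the tree that contains the source node.

- If $z$ is the sink node, we push as much flow as possible along the tree path, subject to a total of $\Delta$. We discard the saturated arcs, and stop if the total is $\Delta$.
- Otherwise, if $z$ has a listed outgoing arc, we link $z$ along it.
- Otherwise, $z$ cannot reach the sink. We stop if $z$ is the source node, and else discard the forest arcs that enter $z$.

The network only loses arcs during the step. Hence no discarded arc lies on a usable path to $t$ in a later round, and discards can be permanent. Each arc is discarded at most once, and every linked arc is either discarded or is among the fewer than $n$ arcs in the forest at the end of a round.

Setting up a round and routing through the components take $O(n)$ further operations. The set $S$ is computed once, in $O(m)$ time. The total is $O((m+kn)\log n)=O(m\log n)$. □

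### 5.4. The last augmenting paths

The next lemma replaces the $n^{o(1)}$ factor in the bound of Li [2026] by a polylogarithmic one.

**LEMMA 5.4.** *Given a flow $f$ with $R=r(f)\le2m$, a maximum flow can be found in expected time $O((m+nR)\log^4m)$.*

**PROOF.** Keep the residual arcs in a sampler, initially with length one. A search starts with $S=\{s\}$ and draws crossing arcs. If the drawn arc enters $S$, replace its length $\ell$ by $\min(2\ell,M)$. If it leaves $S$, reset its length to one and add its head to $S$, with this arc as the tree arc.

When $t$ joins $S$, augment by one unit along the tree path. Reset the lengths of the reverse arcs of the path to one, update the sampler, and begin a new search. Stop if $Z=0$. Also, after every $m$ draws, test in $O(m)$ time whether an augmenting path exists, and stop if there is none. It suffices to count the draws made while $r(f)\ge1$.

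There are at most $nR$ draws of leaving arcs, and at most $2nR$ resets in all. Between resets, an arc is doubled at most $\log M$ times. So at most $(2m+2nR)\log M$ draws double a length. It remains to bound the *idle* draws, which return an entering arc of length $M$.

For the analysis, maintain a residual flow $g$ of value $r(f)$. Initially it is a sum of $R$ simple paths. When a unit is sent along an arc $a$, decrease $g(a)$ by one if it is positive, and otherwise increase $g(a^R)$ by one. Then $\sum_a g(a)\le2nR$ at all times.

Let $\Phi=\sum_a g(a)\ell(a)$. Initially $\Phi\le nR$, and each augmentation increases $\Phi$ by at most $n$.

Let $W$ be the sum of $1/\ell(a)$ over the residual crossing arcs. The next draw is $a$ with probability $1/(W\ell(a))$. The net flow of $g$ out of $S$ is $r(f)$, so the expected change of $\Phi$ is at most
$$\sum_{a\text{ enters}}\frac{g(a)}W-\sum_{a\text{ leaves}}\frac{g(a)}W+\sum_{a\text{ leaves}}\frac{g(a)}{W\ell(a)}\ \le\ -\frac1W+\mathbf E\gamma .$$
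Here $\gamma=g(a)$ if the drawn arc $a$ leaves $S$, and $\gamma=0$ otherwise. An arc is drawn as a leaving arc at most once per search, so the values $\gamma$ sum to at most $2nR^2$. Since $\Phi\ge0$, the expected sum of $1/W$ over all draws is at most $4nR^2$.

A draw is idle with probability at most $2m/(MW)\le1/(mW)$. The expected number of idle draws is therefore at most $4nR^2/m\le8nR$. Lemma 5.1 now gives the time bound. □

## 6. Time Bounds

**LEMMA 6.1.** *A phase has $O(\sqrt n\log n)$ update steps, and after them $r(f)\le F/2$.*

**PROOF.** At most $F/(k\Delta)\le\sqrt n$ steps send $k\Delta$ units. By Lemma 4.1, every other step increases $d(s)$. This bounds the number of steps.

Since $F>k\sqrt n$, we have $k\Delta\le2F/\sqrt n$. By Theorem 3.2,
$$\mathrm{Vol}\le2m\Delta+3k\Delta n\log n\le5k\Delta n\log n\le10F\sqrt n\log n .$$
The phase ends with $d(s)\ge20\sqrt n\log n$, so Lemma 3.1 gives $r(f)\le F/2$. □

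**LEMMA 6.2.** *An update step takes $O(m\log^5m)$ expected time.*

**PROOF.** Compute $g$ and, if there is one, $S$, under the time limit given by Lemmas 5.2 and 5.3. Before changing $f$ or $d$, check in $O(m)$ time that the result has the properties stated in Lemma 4.1. If the computation or the check fails, start the step again. Each attempt succeeds with probability at least $1/2$. □

**THEOREM 6.3.** *In a directed network with integral capacities at most $U$, the algorithm of Section 4 finds a maximum flow in expected time $O(m\sqrt n\log^6m\,\log(mU))$.*

**PROOF.** There are $O(\log(mU))$ phases. By Lemmas 6.1 and 6.2, each takes expected time $O(m\sqrt n\log^6m)$. After them, $r(f)\le k\sqrt n\le2m/\sqrt n$. Lemma 5.4 completes the flow in expected time $O(m\sqrt n\log^4m)$. □

## 7. Unit Capacities

Lemma 3.1 holds for arbitrary labelings. For unit capacities we exploit this by allowing a few residual arcs to have a large drop. Each increase of $d(s)$ then costs amortized time nearly linear in $n$. The weighted push-relabel method of Bernstein et al. [2024] also examines some arcs only occasionally, using lengths assigned in advance. We use random checks instead.

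Let $\deg(v)$ be the number of arcs with tail $v$, residual or not. These numbers sum to $2m$. Let $q$ be an integer that is a sufficiently large multiple of $\lceil\log m\rceil$. A *test of rank $j$* at $v$ chooses $2^jq$ of these arcs, independently and uniformly. It succeeds if it finds a residual arc with drop at least $2^j$.

Fix an integer $h$ with $1\le h\le m$. Start with $f=0$, $d=0$, and a path $P$ consisting of $s$ alone. Until $d(s)=h$, repeat the following, where $v$ is the last vertex of $P$.

1. If $v=t$, augment along $P$ and reset $P$ to $s$.
2. Otherwise, run the tests of rank $j=0,1,\dots$ at $v$ for as long as $2^j$ divides $d(v)+1$. At the first success, stop testing and append the arc found to $P$, with rank $j$.
3. If all these tests fail, increase $d(v)$ by one. If $v\ne s$ and the last arc of $P$, of rank $j$, now has drop less than $2^{j-1}$, remove that arc from $P$.

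An arc of rank $j$ on $P$ has drop at least $2^{j-1}>0$. So $P$ is simple, and no label exceeds $d(s)$.

We say that a test of rank $j$ *errs* if it fails although more than $\deg(v)/2^j$ residual arcs out of $v$ have drop at least $2^j$. This has probability at most $(1-2^{-j})^{2^jq}\le e^{-q}$.

**LEMMA 7.1.** *If no test errs, then $\mathrm{Vol}\le4m(1+\log h)$ at all times.*

**PROOF.** We claim that at most $\deg(v)/2^j$ residual arcs out of $v$ have drop at least $2^{j+1}$. This is clear if $d(v)<2^j$.

Otherwise, consider the last relabeling that made $d(v)$ a multiple of $2^j$. A test of rank $j$ failed just before it. So at that time all but $\deg(v)/2^j$ of the residual arcs out of $v$ had drop less than $2^j$. Any arc that became residual later had negative drop when it did so. Since the test, $d(v)$ has increased by at most $2^j$, and no label has decreased. The claim follows.

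Thus, for every $i\ge0$, at most $2\deg(v)/2^i$ residual arcs out of $v$ have drop at least $2^i$. A positive integer $z$ is at most the sum of the powers $2^i\le z$, and no drop exceeds $h$. So the arcs out of $v$ contribute at most $2\deg(v)(1+\log h)$ to the volume. □

**LEMMA 7.2.** *The procedure takes expected time $O(nh\log^2m+m\log^3m)$ and ends with $\mathbf E\,r(f)=O(m\log m/h)$.*

**PROOF.** An iteration that relabels $v$ takes $O(2^jq)$ time, where $2^j$ is the largest power of two dividing the new label. These iterations take $O(qnh\log m)$ time in all.

An iteration that appends an arc of rank $j$ also takes $O(2^jq)$ time. If the arc is later removed by rule 3, then its head was relabeled more than $2^{j-1}$ times while it was the last arc of $P$. Charging these relabelings gives a total of $O(qnh)$.

All other appended arcs lie on augmenting paths. The drops along such a path sum to $d(s)$, so the path accounts for $O(q\,d(s))$ time.

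Suppose that no test errs. By Lemmas 3.1 and 7.1, at most $4m(1+\log h)/z$ augmentations are possible after $d(s)$ reaches $z$. Taking $z=h$ bounds the final value of $r(f)$. Summing over $z=1,\dots,h$ shows that the values of $d(s)$ at the augmentations sum to $O(m\log^2m)$, which gives the time bound.

In every run there are at most $m$ augmentations, so the running time and the number of tests are polynomial in $m$. For our choice of $q$, runs in which a test errs contribute $O(1)$ to both expectations. □

**THEOREM 7.3.** *In a directed unit capacity network, possibly with parallel arcs, a maximum flow can be found by augmenting paths in expected time $O((m+n\sqrt m)\log^4m)$.*

**PROOF.** Apply Lemma 7.2 with $h=\min(m,\lceil\sqrt m\log m\rceil)$. Then $r(f)\le m$ and $\mathbf E\,r(f)=O(\sqrt m)$. Finish with Lemma 5.4. □

By the usual reductions, the same bound holds for maximum bipartite matching and for vertex-disjoint $s$-$t$ paths.

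## 8. Concluding Remarks

We do not know whether the bound of Theorem 7.3 extends to general integral capacities. A random check can miss a single arc of large capacity, and that arc alone can dominate the volume.

Theorem 3.2 and the count of update steps are deterministic. The algorithm of Section 4 uses randomness only to maintain the components with their trees and to find the last augmenting paths. It would be useful to have equally simple deterministic versions of these subroutines.

When $m=O(n)$, both of our bounds are about $n^{3/2}$, as is the bound of Goldberg and Rao. Improving the blocking flow method on such networks remains open.
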